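# SEMIDEFINITE AND SPECTRAL BOUNDS FOR PARTITIONS INTO MANY BLOCKS, AND A SHARP BANDWIDTH INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Povh and Rendl proved that the basic semidefinite relaxation of their copositive model for the three-block min-cut problem equals the spectral bound of Helmberg et al. We solve this relaxation in closed form for any number of blocks, any block sizes, and any symmetric costs between distinct blocks. It equals the spectral relaxation on all graphs if and only if the costs have the form $B_{ij}=(f_i-f_j)(g_i-g_j)$. Costs of this form show that a graph with $n$ vertices and Laplacian eigenvalues $\lambda_1\le\dots\le\lambda_n$, $\lambda_n>0$, has bandwidth at least $\frac{2n}{\pi}\arctan\sqrt{\lambda_2/\lambda_n}$. This exceeds the three-block bound $n\lambda_2/\lambda_n$ whenever $0<\lambda_2/\lambda_n<1/3$. Paths attain equality. For all $n\ge19b$ we also construct a weighted graph of bandwidth at most $b$ on which the bound is at least $b-109b^4/n^3$.

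**Key words.** semidefinite programming, graph partitioning, Laplacian eigenvalues, bandwidth

**AMS subject classifications.** 90C22, 90C27, 05C50

## 1. Introduction

Let $G$ be an undirected loopless graph on $n$ vertices, with at least one edge and with weighted adjacency matrix $A\ge0$. Let $m_1,\dots,m_k$, $k\geq 2$, be positive integers with sum $n$, and let $B$ be a real symmetric $k\times k$ matrix with zero diagonal. Writing $\mathrm{cut}(S,S')$ for the total weight of the edges between $S$ and $S'$, we study the partition problem

$$
(\mathrm{PP})\qquad OPT=\min\Big\{\sum_{i<j}B_{ij}\,\mathrm{cut}(S_i,S_j):\ (S_1,\dots,S_k)\text{ partitions }V(G),\ |S_i|=m_i\Big\}.
$$

REMARK 1. *If $k=3$ and $B_{12}=B_{21}=1$ are the only nonzero costs, then (PP) is the min-cut problem (MCP) of [10, 16]. Other choices of $B$ give ordinary graph partitioning, the separator model of Pong et al. [14], and the bandwidth model of Rendl, Sotirov, and Truden [18].*

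Let $0=\lambda_1\le\dots\le\lambda_n$ be the Laplacian eigenvalues of $G$, and put $\rho=\lambda_2/\lambda_n$. Helmberg et al. [10] bounded the MCP in terms of $\lambda_2$ and $\lambda_n$. They deduced that the bandwidth $\sigma_\infty(G)$ is, up to rounding, at least $n\rho$; see also Haemers [8]. Povh and Rendl [16] wrote the MCP as a completely positive program and proved that its semidefinite relaxation has exactly the value found in [10].

Stronger semidefinite bounds followed in [5, 13, 17], and the experiments in [18] show that using more than three blocks improves the bandwidth bounds further. These models have to be solved numerically. We show that the closed form theory extends to any number of blocks, and that the extension leads to a sharp inequality. The results are as follows.

(i) We solve the semidefinite relaxation of [16] explicitly for all $k$, $m$, and $B$. We find its exact gap to the spectral relaxation and characterize the costs for which this gap vanishes on all graphs. Theorem 4 of [16] is a special case. The result is stated in section 3 and proved in section 4.

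(ii) In section 5 we consider partitions in which only consecutive blocks are joined by edges. For every $m$ with $k\ge3$ we give one cost matrix, with zero gap, that excludes such a partition whenever the semidefinite relaxation does so for any costs on the nonconsecutive pairs.

(iii) In section 6 we prove

$$
\sigma_\infty(G)\ \ge\ \frac{2n}{\pi}\arctan\sqrt{\rho}, \tag{1}
$$

together with a version for the other eigenvalues. If $n\ge19b$ and $109b^4<n^3$, then (1), rounded up, equals $b$ on some weighted graph with $n$ vertices and bandwidth $b$. An asymptotic sharpness statement holds for unweighted graphs.

Several ingredients come from earlier work. We use the projection technique of Rendl and Wolkowicz [19], which was applied to a $k$-block spectral relaxation in [14, Theorem 3.7]. Closing the gap by a redundant matrix constraint, as in Theorem 1(d), is an idea of Anstreicher and Wolkowicz [1]; see also [14, 15]. For $B=J-I$ our formula reduces to the eigenvalue bound of van Dam and Sotirov [6].

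The sign change used in section 5 goes back to Forsythe and Straus [7]. The number $\nu_1$ of that section is known from fastest mixing on paths, for equal masses from Boyd et al. [2] and for general masses and clique lifts from Jafarizadeh [11]. When the bandwidth divides $n$, inequality (1) can also be obtained by combining [2] with interlacing.

The order $n\sqrt\rho$ was already within reach. The 2-sum bound of Juvan and Mohar [12] implies $\sigma_\infty(G)\ge n\sqrt{\rho/6}$, and the distance bounds of [4] give the same order. To our knowledge, neither the bandwidth bound (1) nor its sharpness has been stated before.

**1.1. Notation.** The all-ones vector is $u$, the all-ones matrix is $J$, and $e_i$ is a standard unit vector. We put $M=\mathrm{Diag}(m)$ and $L=\mathrm{Diag}(Au)-A$. The vectors $v_2,\dots,v_n$ are orthonormal eigenvectors of $L$ for $\lambda_2,\dots,\lambda_n$, all orthogonal to $u$. We write $\langle X,Y\rangle=\mathrm{trace}(X^TY)$, and $\mathrm{vec}(X)$ stacks the columns of $X$. A matrix $Y$ of order $kn$ is split into $n\times n$ blocks $Y^{ij}$. For $f,g\in\mathbb R^k$ let

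$$
\langle f,g\rangle_m=f^T\big(M-\tfrac1n mm^T\big)g,\qquad \|f\|_m=\langle f,f\rangle_m^{1/2}.
$$

The bandwidth $\sigma_\infty(G)$ is the least $b$ such that the vertices can be numbered $1,\dots,n$ with $|p-q|\le b$ whenever $A_{pq}>0$.

## 2. Conic relaxations of the partition problem

Let $X\in\{0,1\}^{n\times k}$ have the incidence vectors of $S_1,\dots,S_k$ as its columns. Then

$$
X^TX=M,\qquad Xu=u,\qquad X^Tu=m. \tag{2}
$$

Since $XBX^T$ has zero diagonal, the cost of the partition is $\frac12\langle X,AXB\rangle=-\frac12\langle X,LXB\rangle$. With $Y=\mathrm{vec}(X)\mathrm{vec}(X)^T$ this cost becomes $-\frac12\langle B\otimes L,Y\rangle$. For $1\le i,j\le k$ and $1\le p\le n$, the equations (2) imply

$$
\mathrm{trace}\,Y^{ij}=m_i\delta_{ij}, \tag{3}
$$

$$
\sum_{i,j}Y^{ij}_{pp}=1,\qquad \sum_j u^TY^{ij}e_p=m_i,\qquad u^TY^{ij}u=m_im_j. \tag{4}
$$

We define

$$
OPT_{SDP}=\min\big\{-\tfrac12\langle B\otimes L,Y\rangle:\ Y\succeq0\text{ satisfies (3) and (4)}\big\}.
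$$

Adding $Y\ge0$ gives the doubly nonnegative bound $OPT_{DNN}$. Clearly $OPT_{SDP}\le OPT_{DNN}\le OPT$.

REMARK 2. *For the MCP, (3) and (4) are the constraints (10)–(13) of [16]. The objective there contains $cI-L$ in place of $-L$, for a constant $c$, and the extra term vanishes by (3). Requiring $Y$ to be completely positive makes that model exact [16, Theorem 1]. See Burer [3] for a general result of this kind.*

## 3. The semidefinite and the spectral relaxation

The spectral relaxation keeps (2) and drops integrality:

$$
OPT_{HW}=\min\big\{-\tfrac12\langle X,LXB\rangle:\ X\in\mathbb R^{n\times k}\text{ satisfies (2)}\big\}.
$$

Let $w=M^{1/2}u/\sqrt n$. Choose $W=[w_1,\dots,w_{k-1}]$, whose columns form an orthonormal basis of $w^\perp$, so that

$$
-\tfrac12W^TM^{1/2}BM^{1/2}W=\mathrm{Diag}(\gamma_1,\dots,\gamma_{k-1}),\qquad \gamma_1\ge\dots\ge\gamma_{k-1}.
$$

Let $\kappa_+$ and $\kappa_-$ be the numbers of positive and of negative $\gamma_i$, and put

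$$
\tau_+=\sum_{\gamma_i>0}\gamma_i,\qquad \tau_-=\sum_{\gamma_i<0}|\gamma_i|.
$$

These quantities depend only on $B$ and $m$. Our main theorem reads as follows.

THEOREM 1.

(a) *We have $OPT_{SDP}=\tau_+\lambda_2-\tau_-\lambda_n$. With $Q_i=M^{1/2}w_iw_i^TM^{1/2}$, an optimal solution is*

$$
Y^*=\frac{mm^T}{n^2}\otimes J+\sum_{\gamma_i\ge0}Q_i\otimes v_2v_2^T+\sum_{\gamma_i<0}Q_i\otimes v_nv_n^T .
$$

(b) *The gap between the two relaxations is*

$$
OPT_{HW}-OPT_{SDP}=\sum_{i=1}^{\kappa_+}\gamma_i(\lambda_{i+1}-\lambda_2)+\sum_{i=1}^{\kappa_-}|\gamma_{k-i}|(\lambda_n-\lambda_{n+1-i}).
$$

(c) *For fixed $B$ and $m$, the equality $OPT_{SDP}=OPT_{HW}$ holds for all graphs on $n$ vertices if and only if there are $f,g\in\mathbb R^k$ with*

$$
B_{ij}=(f_i-f_j)(g_i-g_j)\quad\text{for all }i,j. \tag{5}
$$

*The common value is then*

$$
\tfrac12(\lambda_n+\lambda_2)\langle f,g\rangle_m-\tfrac12(\lambda_n-\lambda_2)\|f\|_m\|g\|_m. \tag{6}
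$$

(d) *For every $B$, adding the constraint $\sum_iY^{ii}/m_i\preceq I$ to the semidefinite program gives the value $OPT_{HW}$. Moreover,*

$$
OPT_{SDP}\le OPT_{HW}\le OPT_{DNN}\le OPT.
$$

The MCP satisfies (5) with $f=e_1$ and $g=-e_2$. Here $\langle f,g\rangle_m=m_1m_2/n$ and $\|e_i\|_m^2=m_i(n-m_i)/n$. Thus (6) is the bound of [10], and part (c) contains [16, Theorem 4]. As a lower bound on the cost of a partition, (6) is a form of Wielandt's inequality.

The equality does not extend to all costs. In the separator model of [14], $B_{ij}=1$ for distinct $i,j<k$, and all other costs are zero. The form $-y^TBy$ is positive definite on $\{y:u^Ty=0,\ y_k=0\}$, so $\kappa_+\ge k-2$. By (b), the gap is positive for $k\ge4$ whenever $\lambda_3>\lambda_2$.

## 4. Proof of Theorem 1

**4.1. Projection of the feasible set.** Every $Y\succeq0$ is a finite sum

$$
Y=\sum_t\mathrm{vec}(X_t)\mathrm{vec}(X_t)^T,\qquad X_t\in\mathbb R^{n\times k}.
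$$

We apply the parametrization of [19] to each term. Let $V=[v_2,\dots,v_n]$.

LEMMA 2. *The matrix $Y$ satisfies (3) and (4) if and only if*

$$
X_t=\frac{\alpha_t}{n}um^T+VZ_tW^TM^{1/2} \tag{7}
$$

*for numbers $\alpha_t$ and matrices $Z_t$ with $\sum_t\alpha_t^2=1$ and $\sum_tZ_t^TZ_t=I$.*

*Proof.* Consider the vectors $r_p=(e_p^TX_tu)_t$ and $c_i=(u^TX_te_i)_t$. The equations (4) state that

$$
\|r_p\|^2=1,\qquad r_p^Tc_i=m_i,\qquad c_i^Tc_j=m_im_j.
$$

As in the proof of [16, Theorem 1], equality holds in the Cauchy–Schwarz inequality. Hence (4) is equivalent to the existence of a unit vector $\alpha$ with $r_p=\alpha$ and $c_i=m_i\alpha$ for all $p$ and $i$. This means that $X_tu=\alpha_tu$ and $X_t^Tu=\alpha_tm$.

Equivalently, the columns of $(X_t-\alpha_tum^T/n)M^{-1/2}$ are orthogonal to $u$ and its rows are orthogonal to $w$. This is (7). Given (7) with $\|\alpha\|=1$, we have

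$$
\sum_tX_t^TX_t=\frac{mm^T}{n}+M^{1/2}W\Big(\sum_tZ_t^TZ_t\Big)W^TM^{1/2}.
$$

Constraint (3) says that the left side is $M$. Since $M-mm^T/n=M^{1/2}WW^TM^{1/2}$, this holds exactly when $\sum_tZ_t^TZ_t=I$. ∎

Index the rows of $Z_t$ by $l=2,\dots,n$, and set $z_{li}=\sum_t(Z_t)_{li}^2$. From Lemma 2 and $Lu=0$ we obtain, for every feasible $Y$,

$$
-\tfrac12\langle B\otimes L,Y\rangle=\sum_{l,i}\lambda_l\gamma_iz_{li},\qquad z_{li}\ge0,\qquad\sum_lz_{li}=1, \tag{8}
$$

$$
\sum_i\frac{Y^{ii}}{m_i}=\sum_tX_tM^{-1}X_t^T=\frac Jn+V\Big(\sum_tZ_tZ_t^T\Big)V^T. \tag{9}
$$

The solutions of (2) correspond to sums with a single term and $\alpha=1$.

**4.2. The optimal values.**

*Proof of Theorem 1(a).* By (8), the index $i$ contributes at least $\gamma_i\lambda_2$ to the objective if $\gamma_i\ge0$, and at least $\gamma_i\lambda_n$ otherwise. This proves the lower bound.

To attain it, take $\alpha_0=1$ and $Z_0=0$. For $1\le i\le k-1$, take $\alpha_i=0$ and let $Z_i$ have a single nonzero entry, equal to one. This entry is in position $(2,i)$ if $\gamma_i\ge0$ and in position $(n,i)$ otherwise. The conditions of Lemma 2 hold, and the resulting matrix is $Y^*$. ∎

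*Proof of Theorem 1(b) and (d).* By (9), the constraint $\sum_iY^{ii}/m_i\preceq I$ is equivalent to $\sum_tZ_tZ_t^T\preceq I$. It therefore implies $\sum_iz_{li}\le1$ for every $l$. It holds for the matrices $Y$ arising from (2), since $Z^TZ=I$ implies $ZZ^T\preceq I$.

A nonnegative matrix $(z_{li})$ with column sums one and row sums at most one can be completed to a doubly stochastic matrix of order $n-1$. Give the added columns the coefficient $\gamma=0$. Birkhoff's theorem and the rearrangement inequality show that the objective in (8) is at least

$$
\sum_{i=1}^{\kappa_+}\gamma_i\lambda_{i+1}+\sum_{i=1}^{\kappa_-}\gamma_{k-i}\lambda_{n+1-i}. \tag{10}
$$

Let $Z$ consist of the first $k-1$ columns of a minimizing permutation matrix. Then $Z^TZ=I$, so $Z$ gives a solution of (2) with value (10). Thus (10) equals both $OPT_{HW}$ and the value of the strengthened semidefinite program. Subtracting the value in (a) gives (b).

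Finally, if $Y\ge0$, then the symmetric matrix in (9) is nonnegative and has row sums one. Its eigenvalues are at most one, and so $OPT_{DNN}\ge OPT_{HW}$. ∎

**4.3. The costs with zero gap.**

*Proof of Theorem 1(c).* By (b), the gap vanishes if $\kappa_+\le1$ and $\kappa_-\le1$. Otherwise it is positive for the path on $n$ vertices, whose Laplacian eigenvalues are simple.

The columns of $M^{1/2}W$ form a basis of $u^\perp$. Hence $\kappa_+$ and $\kappa_-$ are the indices of inertia of $q(y)=-\frac12y^TBy$ on $u^\perp$. Both indices are at most one exactly when $q$ is a product of two real linear forms, that is, $q(y)=(f^Ty)(g^Ty)$ on $u^\perp$. Substituting $y=e_i-e_j$ gives (5). Conversely, expanding (5) and using $u^Ty=0$ gives this factorization.

Suppose that (5) holds, and put $\hat f=W^TM^{1/2}f$ and $\hat g=W^TM^{1/2}g$. Then

$$
\mathrm{Diag}(\gamma)=\tfrac12(\hat f\hat g^T+\hat g\hat f^T),\qquad \hat f^T\hat g=\langle f,g\rangle_m,\qquad \|\hat f\|=\|f\|_m,\qquad\|\hat g\|=\|g\|_m .
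$$

Therefore

$$
\tau_\pm=\tfrac12\big(\|f\|_m\|g\|_m\pm\langle f,g\rangle_m\big), \tag{11}
$$

and (6) follows from (a). ∎

## 5. Optimal costs for chain partitions

Let $k\ge3$. We call $(S_1,\dots,S_k)$ a *chain partition* if no edge joins $S_i$ and $S_j$ when $|i-j|\ge2$. A cost matrix is *admissible* if $B_{ij}=0$ for $|i-j|\le1$. A positive lower bound on $OPT$ for an admissible $B$ shows that $G$ has no chain partition with sizes $m$. The model of [18] for this situation puts cost one on all remaining pairs. We choose the costs so that (5) holds.

Define the $(k-1)\times k$ matrix $R$ by $(Ry)_i=y_{i+1}-y_i$, and let $T=RM^{-1}R^T$. This matrix is positive definite and tridiagonal, with

$$
T_{ii}=d_i:=\frac1{m_i}+\frac1{m_{i+1}},\qquad T_{i,i+1}=-\frac1{m_{i+1}}.
$$

Put

$$
D=\mathrm{Diag}(d),\qquad N=I-D^{-1/2}TD^{-1/2},\qquad H=\mathrm{Diag}(1,-1,1,\dots).
$$

The matrix $N$ is nonnegative and irreducible, and $HNH=-N$. Its eigenvalues $\nu_1\ge\dots\ge\nu_{k-1}$ are therefore symmetric about zero, and $0<\nu_1<1$.

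The matrix $RM^{-1/2}$ has full row rank, and $w$ spans its kernel. Thus $M^{-1/2}R^TT^{-1}RM^{-1/2}=I-ww^T$, which gives

$$
\langle f,g\rangle_m=(D^{-1/2}Rf)^T(I-N)^{-1}(D^{-1/2}Rg). \tag{12}
$$

A chain partition is *equitable* if any two vertices of one block send the same total weight to each other block. We will use the following standard observation twice.

LEMMA 3. *Given an equitable chain partition, let $C$ be the diagonal matrix with $C_{ii}=\mathrm{cut}(S_i,S_{i+1})$. The vectors constant on every block form an invariant subspace of $L$, on which the eigenvalues are $0$ and those of $CT$. The space $\mathcal U$ of vectors with sum zero on every block is also invariant.*

*Proof.* For the partition matrix $X$ we have $LX=XM^{-1}R^TCR$. The eigenvalues of $(M^{-1}R^T)(CR)$ are $0$ and those of $(CR)(M^{-1}R^T)=CT$. The space $\mathcal U$ is the orthogonal complement of the range of $X$. ∎

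THEOREM 4. *For every $m$ with $k\ge3$ there is an admissible $B^*\ge0$ of the form (5) such that, for all graphs,*

$$
OPT_{SDP}=OPT_{HW}=\frac14\Big(\frac{\lambda_2}{1-\nu_1}-\frac{\lambda_n}{1+\nu_1}\Big). \tag{13}
$$

*If (13) is not positive, then $OPT_{SDP}\le0$ for every admissible $B$. Moreover, some weighted graph with a chain partition of sizes $m$ has $\lambda_2=1-\nu_1$ and $\lambda_n=1+\nu_1$.*

*Proof.* Let $z>0$ be the unit Perron vector of $N$. Choose $f$ and $g$ with

$$
Rf=\tfrac12D^{1/2}(z+Hz),\qquad Rg=\tfrac12D^{1/2}(z-Hz),
$$

and define $B^*$ by (5). Both sequences are nondecreasing. The sequence $f$ increases exactly at the odd steps, and $g$ exactly at the even steps. Hence $B^*_{ij}=0$ for $|i-j|\le1$, and $B^*_{ij}>0$ otherwise.

The vectors $z$ and $Hz$ are orthonormal eigenvectors of $N$ for $\nu_1$ and $-\nu_1$. By (12),

$$
\|f\|_m^2=\|g\|_m^2=\frac14\Big(\frac1{1-\nu_1}+\frac1{1+\nu_1}\Big),\qquad
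\langle f,g\rangle_m=\frac14\Big(\frac1{1-\nu_1}-\frac1{1+\nu_1}\Big).
$$

Now (11) and Theorem 1 give (13).

Next we construct the graph. Join every vertex of $S_i$ to every vertex of $S_{i+1}$ with weight $1/(m_i+m_{i+1})$. Let $\chi_i$ be the resulting weighted degree of a vertex in $S_i$. Inside $S_i$, join all pairs with weight $\max\{0,1-\chi_i\}/m_i$.

This partition is equitable with $C=D^{-1}$, so $CT$ has the eigenvalues $1-\nu_j$. A vector in $\mathcal U$ supported on $S_i$ is an eigenvector for $\max\{1,\chi_i\}$. The number $\chi_i$ is a diagonal entry of the symmetric matrix $M^{-1/2}R^TCRM^{-1/2}$, whose largest eigenvalue is $1+\nu_1$. Thus $\chi_i\le1+\nu_1$, and the graph has $\lambda_2=1-\nu_1$ and $\lambda_n=1+\nu_1$.

Finally, let $B$ be admissible. The graph just constructed has $OPT\le0$, so Theorem 1(a) gives $(1-\nu_1)\tau_+\le(1+\nu_1)\tau_-$. For any graph on which (13) is not positive, it follows that $\tau_+\lambda_2\le\tau_-\lambda_n$. ∎

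REMARK 3. *If $Y\ge0$ satisfies (3), its objective value is $\sum_{i<j}B_{ij}\langle A,Y^{ij}\rangle$, and each inner product is nonnegative. For $B\ge0$, positivity of $OPT_{DNN}$ therefore depends only on the support of $B$. By Theorem 1(d), positivity of (13) guarantees $OPT_{DNN}>0$ also for unit costs on all nonconsecutive pairs.*

The same sign change restricts the other eigenvalues.

PROPOSITION 5. *Suppose that $G$ has a chain partition with sizes $m$. Let $a,c\ge1$ be integers with $j=a+c-1\le(k-1)/2$. Then*

$$
(1+\nu_j)\lambda_{a+1}\le(1-\nu_j)\lambda_{n+1-c}.
$$

*Proof.* For $z\in\mathbb R^{k-1}$, let $y$ be determined by $Ry=D^{1/2}z$ and $m^Ty=0$. Put $F(z)=Xy$, where $X$ is the partition matrix. Then $F(z)\perp u$, and

$$
F(z)^TLF(z)=\sum_i\mathrm{cut}(S_i,S_{i+1})\,d_iz_i^2=F(Hz)^TLF(Hz).
$$

By (12), $\|F(z)\|^2=z^T(I-N)^{-1}z$ and $\|F(Hz)\|^2=z^T(I+N)^{-1}z$.

Require $F(z)\perp v_2,\dots,v_a$ and $F(Hz)\perp v_{n+2-c},\dots,v_n$. These are $j-1$ linear conditions. Some unit vector $z$ in the span of the first $j$ eigenvectors of $N$ satisfies them, and for this vector

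$$
\frac{\lambda_{a+1}}{1-\nu_j}\le F(z)^TLF(z)=F(Hz)^TLF(Hz)\le\frac{\lambda_{n+1-c}}{1+\nu_j}.\qquad ∎
$$

For the bandwidth we need inner blocks of equal size. The numbers $\nu_j$ are then determined by one scalar equation.

LEMMA 6. *Let $m=(s,b,\dots,b,s')$ have $k-2\ge1$ inner blocks. Put $r=s/b$, $r'=s'/b$, and*

$$
\Theta(h)=(k-2)h+\arctan(r\tan h)+\arctan(r'\tan h),\qquad 0\le h<\pi/2.
$$

*For $1\le j\le(k-1)/2$ we have $\nu_j=\cos h_j$, where $h_j$ is the unique solution of $\Theta(h_j)=j\pi$.*

*Proof.* The matrix $N$ is similar to $P=I-D^{-1}T$, which acts by

$$
(P\phi)_1=\frac{r}{1+r}\phi_2,\qquad (P\phi)_i=\frac{\phi_{i-1}+\phi_{i+1}}2\ \ (1<i<k-1),\qquad (P\phi)_{k-1}=\frac{r'}{1+r'}\phi_{k-2}.
$$

The addition formula gives

$$
\frac r{1+r}\sin(\alpha+h)=\cos h\,\sin\alpha\qquad\text{for }\alpha=\arctan(r\tan h). \tag{14}
$$

The function $\Theta$ increases from $0$ to $k\pi/2$, so $h_j$ exists and is unique. Take $h=h_j$ and $\phi_i=\sin(\alpha+(i-1)h)$. The equation $P\phi=(\cos h)\phi$ holds in the inner rows, and it holds in the first row by (14).

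With $\alpha'=\arctan(r'\tan h)$, the equation $\Theta(h)=j\pi$ gives

$$
(\phi_{k-2},\phi_{k-1})=(-1)^{j+1}\big(\sin(\alpha'+h),\ \sin\alpha'\big).
$$

So (14), applied to $r'$, verifies the last row. We have found $\lfloor(k-1)/2\rfloor$ distinct positive eigenvalues, decreasing in $j$. By the symmetry of the spectrum there are no other positive ones. ∎

## 6. Consequences for the bandwidth problem

**6.1. The lower bound.** Take a numbering of $G$ with bandwidth at most $b$ and cut it into intervals. If all inner intervals have length $b$, the result is a chain partition [18, Theorem 1].

We will also use

$$
\arctan(r\tan h)\ge rh\qquad(0\le r\le1,\ 0\le h<\pi/2). \tag{15}
$$

This holds because the left side is concave in $r$, with equality at $r=0$ and $r=1$.

THEOREM 7. *Let $a,c\ge1$ be integers with $a+c\le n$ and $\lambda_{n+1-c}>0$. Then*

$$
\sigma_\infty(G)\ge\frac{2n}{(a+c-1)\pi}\arctan\sqrt{\frac{\lambda_{a+1}}{\lambda_{n+1-c}}}.
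$$

*In particular, (1) holds. For $c=1$, equality holds for the disjoint union of $a$ unweighted paths with $n/a\ge2$ vertices each.*

*Proof.* Put $b=\sigma_\infty(G)$, $j=a+c-1$, and $\vartheta=2\arctan\sqrt{\lambda_{a+1}/\lambda_{n+1-c}}$. We must show $\vartheta\le j\pi b/n$. Since $\vartheta\le\pi/2$, we may assume $n>2jb$.

Write $n=(k-1)b+s$ with $1\le s\le b$. Then $k-1\ge2j$, and $G$ has a chain partition with sizes $(s,b,\dots,b)$. Proposition 5 and Lemma 6 give

$$
\frac{\lambda_{a+1}}{\lambda_{n+1-c}}\le\frac{1-\cos h_j}{1+\cos h_j}=\tan^2\frac{h_j}2,
$$

so $\vartheta\le h_j$. By (15), $j\pi=\Theta(h_j)\ge(k-1+s/b)h_j=nh_j/b$. This proves the inequality.

The stated union of paths has bandwidth one, $\lambda_{a+1}=2-2\cos(a\pi/n)$, and $\lambda_n=2+2\cos(a\pi/n)$. This gives equality. ∎

From now on let $\theta(G)=2\arctan\sqrt\rho$, so that (1) reads $\sigma_\infty(G)\ge n\theta(G)/\pi$.

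REMARK 4. *The function $\arctan(x)/x^2$ decreases for $x>0$, so (1) exceeds $n\rho$ exactly when $0<\rho<1/3$. The proof also gives a finer test. If $\sigma_\infty(G)\le b$, then $\theta(G)<\pi/2$ and $\Theta(\theta(G))\le\pi$ for every vector $(s,b,\dots,b,s')$ as in Lemma 6 with sum $n$. For $k=3$ the matrix $B^*$ is a multiple of the MCP cost, up to the order of the blocks. This family of tests therefore includes those of [8, 10].*

**6.2. Sharpness for larger bandwidth.** The graph in Theorem 4 joins consecutive blocks completely, so its natural numbering has edges of length up to $2b-1$. We replace these joins by matchings and halve the weight of one matching. The halving keeps the eigenvalues on $\mathcal U$ in the required interval and changes the other eigenvalue bounds very little.

THEOREM 8. *For all positive integers $b$ and $n\ge19b$ there is a graph $G$ on $n$ vertices, with nonnegative weights, such that*

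$$
b-\frac{109\,b^4}{n^3}\ \le\ \frac{n\theta(G)}{\pi}\ \le\ \sigma_\infty(G)\ \le\ b .
$$

*If also $109b^4<n^3$, then $\lceil n\theta(G)/\pi\rceil=\sigma_\infty(G)=b$.*

*Proof.* Write $n=(k-1)b+s$ with $1\le s\le b$, so that $k\ge19$, and put $r=s/b$. Define $h\in(0,\pi/2)$ by

$$
(k-1)h+\arctan(r\tan h)+10h^3=\pi. \tag{16}
$$

By (15), $h\le\pi b/n<1/6$. Since $\arctan(r\tan h)\le r\tan h\le rh+h^3$, we also have $\pi\le nh/b+11h^3$. Consequently

$$
\frac{nh}\pi\ge b-\frac{11\pi^2b^4}{n^3}\ge b-\frac{109b^4}{n^3}. \tag{17}
$$

It suffices to construct a graph of bandwidth at most $b$ with

$$
1-\cos h\le\lambda_2\le\lambda_n\le1+\cos h. \tag{18}
$$

Indeed, (18) gives $\theta(G)\ge h$, and the claim follows from (17) and Theorem 7.

*The graph.* Cut $\{1,\dots,n\}$ into intervals $S_1,\dots,S_k$ of sizes $m=(b,\dots,b,s)$. Put $\omega_3=1/4$, $\omega_{k-1}=s/(s+b)$, and $\omega_i=1/2$ for all other $i\le k-1$. Insert the following edges.

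1. For $p\in S_i$ with $p+b\le n$, join $p$ and $p+b$ with weight $\omega_i$.
2. Join each of the last $b-s$ vertices of $S_{k-1}$ to each vertex of $S_k$ with weight $\omega_{k-1}/s$.

For $i<k$, every vertex of $S_i$ now sends weight $\omega_i$ to $S_{i+1}$. For $i<k-1$, every vertex of $S_{i+1}$ sends the same weight back. Every vertex of $S_k$ sends weight $b/(s+b)$ to $S_{k-1}$. So all vertices of $S_i$ have the same weighted degree $\chi_i\in[1/2,1]$.

3. Join all pairs inside $S_i$ with weight $(1-\chi_i)/m_i$.

Every edge has length at most $b$. The chain partition is equitable, and in the notation of Lemma 3,

$$
CD=\mathrm{Diag}(1,1,\tfrac12,1,\dots,1). \tag{19}
$$

We treat the two invariant subspaces separately. In both cases we use the fact that a nonnegative matrix $\Omega$ has spectral radius at most $\mu$ if $\Omega\psi\le\mu\psi$ for some $\psi>0$.

*Eigenvalues on $\mathcal U$.* Let $x\in\mathcal U$ have blocks $x_1,\dots,x_k$, and let $A^{i,i+1}$ denote the corresponding blocks of $A$. By step 3,

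$$
x^TLx=\|x\|^2-2\sum_ix_i^TA^{i,i+1}x_{i+1}.
$$

The edges from step 2 contribute nothing to the last sum, since $u^Tx_k=0$. The other edges between blocks form matchings. Hence

$$
\big|x^TLx-\|x\|^2\big|\le2\sum_i\omega_i\|x_i\|\|x_{i+1}\|\le\|\Omega\|\,\|x\|^2,
$$

where $\Omega$ is the adjacency matrix of the path on $k$ vertices with edge weights $\omega_i$.

Put $h'=\pi/(k-1)$. Then $h\le h'$ and $\cos h'>5/6$. Define $\psi>0$ by

$$
(\psi_1,\psi_2,\psi_3)=(1,\tfrac32,\tfrac32)\sin h',\qquad\psi_i=\sin((i-2)h')\quad(4\le i\le k).
$$

We check that $\Omega\psi\le(\cos h')\psi$.

- The first three entries of $\Omega\psi$ are at most $(\frac34,\frac54,\frac54)\sin h'$, hence at most $\frac56(\psi_1,\psi_2,\psi_3)$.
- The fourth entry is $\frac38\sin h'+\frac12\sin3h'\le\cos h'\sin2h'$.
- For $i\ge5$ we use $\omega_{i-1},\omega_i\le\frac12$ and the sine recurrence. In the last row the missing term is $\sin((k-1)h')=0$.

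Thus $\|\Omega\|\le\cos h'\le\cos h$, and the eigenvalues on $\mathcal U$ lie in $[1-\cos h,1+\cos h]$.

*Eigenvalues of $CT$.* Put $\eta=10h^3$ and

$$
\phi_i=\frac{\sin(3h+\eta)}{\sin3h}\sin(ih)\quad(1\le i\le3),\qquad\phi_i=\sin(ih+\eta)\quad(3\le i\le k-1).
$$

By (16), $\phi>0$ and $(\phi_{k-2},\phi_{k-1})=(\sin(\alpha+h),\sin\alpha)$, where $\alpha=\arctan(r\tan h)$. The description of $P$ in Lemma 6, together with (14), gives

$$
(D^{-1}T\phi)_i=(1-\cos h)\phi_i\qquad(i\ne3).
$$

In the third row,

$$
(D^{-1}T\phi)_3-(1-\cos h)\phi_3=\frac{\sin(2h+\eta)-\phi_2}{2}=\frac{\sin\eta\,\sin h}{2\sin3h}\ge\frac{\sin\eta}6 .
$$

Since $h<1/6$, we have $\sin\eta\ge9.9h^3$, while

$$
(1-\cos h)\phi_3\le\frac{h^2}2(3h+10h^3)=\frac{(9+30h^2)h^3}{6}<\frac{9.9h^3}6 .
$$

Therefore $(D^{-1}T\phi)_3\ge2(1-\cos h)\phi_3$. By (19), both $CT\phi$ and $D^{-1}T\phi$ are at least $(1-\cos h)\phi$.

The matrices $CT$ and $D^{-1}T$ have real spectra and nonpositive off-diagonal entries. Subtracting them from a large multiple of $I$ and applying the spectral radius bound shows that their eigenvalues are at least $1-\cos h$.

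The spectrum of $D^{-1}T$ is symmetric about one, so its eigenvalues are at most $1+\cos h$. The same upper bound holds for $CT$, because $T^{1/2}CT^{1/2}\preceq T^{1/2}D^{-1}T^{1/2}$. Lemma 3 now gives (18). ∎

The weights can be removed in the limit.

COROLLARY 9. *For $0<\beta<1/19$ and $\varepsilon>0$ there are arbitrarily large unweighted graphs $G'$ with*

$$
\beta-109\beta^4-\varepsilon\le\frac{\theta(G')}\pi\le\frac{\sigma_\infty(G')}{|V(G')|}\le\beta+\varepsilon.
$$

*Proof.* Fix a graph $G$ from Theorem 8 with $1/n$ and $|b/n-\beta|$ sufficiently small. Its weights lie in $[0,1]$. Replace each vertex by $t$ copies, and join copies of $p$ and $q$ independently with probability $A_{pq}$. The resulting graph $G'$ has bandwidth less than $(b+1)t$.

Its expected Laplacian has the eigenvalues $t\lambda_i$ and, with multiplicity $t-1$ each, the eigenvalues $tL_{pp}$. By construction $L_{pp}\in[1/2,1]$. So all these eigenvalues except one zero lie in $t[1-\cos h,1+\cos h]$.

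Let $A'$ be the adjacency matrix of $G'$. Independence gives $\mathbb E\,\mathrm{trace}(A'-\mathbb EA')^4=O(t^3)$, so $\|A'-\mathbb EA'\|/t\to0$ in probability. By Hoeffding's inequality and a union bound, the largest deviation of a degree from its mean, divided by $t$, also tends to zero in probability. Weyl's inequality then gives $\theta(G')\ge h-o(1)$ with probability tending to one. Now apply (17) and (1). ∎

Letting $\beta$ tend to zero shows that the factor $2/\pi$ in (1) cannot be increased, even for unweighted graphs of arbitrarily large bandwidth.

**6.3. Comparison with three blocks.** Povh and Rendl [16, section 5] tighten their relaxation of the MCP by requiring that the off-diagonal blocks of $Y$ have zero diagonal and that $Y^{12}_{pq}\ge0$ on the edges. They denote the resulting value by $OPT_{\mathcal K_0^a}$. On symmetric graphs it can be read off from $Y^*$.

PROPOSITION 10. *For the MCP on an unweighted graph that is vertex- and edge-transitive, $OPT_{\mathcal K_0^a}=\max\{0,OPT_{HW}\}$. This value is positive only if $m_3<n\rho$.*

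*Proof.* On the tightened feasible set the objective is $\langle A,Y^{12}\rangle\ge0$. Together with Theorem 1(c), this gives the inequality "$\ge$".

For the reverse inequality, average $Y^*$ over the automorphisms of $G$. This preserves (3), (4), and the objective value. The averaged blocks are symmetric and have constant diagonals, so by (3) the off-diagonal blocks have zero diagonal. On the edges, $Y^{12}$ has the constant value $OPT_{HW}/(2|E(G)|)$.

If this value is nonnegative, the averaged matrix is feasible. Otherwise, consider the average of $\mathrm{vec}(X)\mathrm{vec}(X)^T$ over all partitions, whose corresponding entries equal $m_1m_2/(n(n-1))>0$. A convex combination of the two matrices is feasible and has value zero.

Finally, by (6), $OPT_{HW}>0$ implies

$$
\Big(\frac{1-\rho}{1+\rho}\Big)^2<\frac{m_1m_2}{m_1m_2+nm_3}\le\Big(\frac{n-m_3}{n+m_3}\Big)^2,
$$

where we used $4m_1m_2\le(n-m_3)^2$. Hence $m_3<n\rho$. ∎

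The $d$-dimensional hypercube has $n=2^d$, $\rho=1/d$, and $nd/2$ edges. Inserting $OPT_{\mathcal K_0^a}$ into [16, Proposition 12] therefore yields a bandwidth bound of at most $n/d+\sqrt{nd}$, whatever $m$ is chosen. Inequality (1) gives $(2/\pi+o(1))\,n/\sqrt d$.

Table 1 lists some values, rounded up. The column for [12] uses $\sigma_\infty(G)^2|E(G)|\ge\lambda_2n(n^2-1)/12$, and the exact values come from Harper's formula [9].

TABLE 1. *Closed form bandwidth bounds for hypercubes.*

| $d$ | $n\rho$ | Bound from [12] | Bound (1) | $\sigma_\infty$ |
|---|---|---|---|---|
| 7 | 19 | 28 | 30 | 43 |
| 10 | 103 | 187 | 200 | 274 |
| 15 | 2185 | 4885 | 5272 | 7060 |

## 7. Conclusions

The semidefinite relaxation of [16] has a closed form solution for every instance of (PP). Its equality with the spectral relaxation holds on all graphs precisely for the product costs (5). For chain partitions a single product cost detects everything that this relaxation can detect, and it leads to the bandwidth bound (1).

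Our sharpness results concern bounds that depend only on $n$ and $\lambda_2/\lambda_n$. Bounds that use more information, such as the numerically solved programs of [5, 18], can be larger on individual graphs. For $n\ge19b$, Theorems 7 and 8 determine the largest value of $\theta(G)$ among weighted graphs on $n$ vertices with bandwidth at most $b$, up to a relative error of $109(b/n)^3$. We leave its exact value for general $n$ and $b$ open.
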